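# Continuous Bayes under Arbitrary Dependence: Sharp Asymptotics for Analytic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore and Hutter bounded the redundancy of a continuous Bayesian mixture for non-i.i.d. sources from above, using the mean Fisher information. We determine the redundancy for analytic sources. These draw each observation from an exponential family with variances bounded above and below, whose natural parameter depends analytically on the unknown parameter and on a context. The context may depend on the past in any way, and the prior density is bounded above and below on a cube. For almost every parameter, almost surely and at all times, the redundancy equals $\frac12\ln\det(I+J_n)$ up to an error logarithmic in that quantity, where $J_n$ is the Fisher information accumulated along the observed sequence. No stability, identifiability or growth condition is required. The order of the error cannot be improved, and the theorem is false for infinitely differentiable sources. If finitely many contexts are used, those used infinitely often identify the parameter, and the prior is continuous, then the exact constant of Clarke and Barron holds in distribution under the Bayesian joint law.

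## 1 Introduction

We study the number of nats lost by predicting with a Bayesian mixture $m$ in place of the true source $p_\theta$, where $\theta\in\mathbb R^d$. For regular i.i.d. sources Clarke and Barron [CB90] identified this redundancy up to $o(1)$. Lattimore and Hutter [LH14] extended the upper bound to dependent and non-stationary sources, and proposed reinforcement learning as a natural application. Their main theorem needs the mean Fisher information to be uniformly non-degenerate and the Hessians of the relative entropy to be equicontinuous.

Data collected by a learning agent need not satisfy either condition. Information may grow linearly in one direction, logarithmically in another and not at all in a third. Which direction does what is random. The agent may even choose experiments for which its current estimate is a critical point of the model, so that the log likelihood is not close to quadratic. The question is whether Fisher information still measures what is learned.

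Our main contribution is to show that for analytic sources it does, under every policy. Let $J_n(\theta)$ be the sum of the conditional Fisher information matrices of the first $n$ observations. Then for almost every $\theta$, almost surely,
$$
\ln\frac{p^n_\theta}{m^n}=\frac12\ln\det(I+J_n(\theta))+O\Big(\ln\big(2+\ln\det(I+J_n(\theta))\big)\Big).
$$
The error depends on $n$ only through the information. The formula is therefore informative however slowly the information grows, and also when it grows exponentially. It characterises when the redundancy is bounded. A version for marginals gives a Cramér–Rao bound in terms of the realised information. The error term is not an artefact, since in two dimensions a policy can learn more than its Fisher information suggests by an amount of exactly this order.

Earlier results of this kind known to us rely on linearity or on a stable local approximation. Markov chains and other regular processes are treated in [Att99, TB24]. For linear Gaussian regression the mixture is explicit, and log-determinant formulae go back to [LW82, Wei92]. Ploberger and Phillips [PP03] extended Rissanen's lower bound [Ris86] to random information when the likelihood is locally asymptotically quadratic. Lai [Lai94] analysed nonlinear stochastic regression under growth conditions on the design. Watanabe [Wat09] treats singular analytic models for i.i.d. data. Du, Nair and Janson [DNJ25] prove posterior normality for adaptive linear Gaussian designs and exponential family bandits, and leave general parametric models open.

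The main difficulty is the upper bound. It requires the set of parameters indistinguishable from $\theta$ to have the volume predicted by $J_n(\theta)$. This fails near singularities, and the policy decides where the singularities are. We construct holomorphic charts around $\theta$ that lose only a small fraction of their size each time the information doubles.

Notation is fixed in Section 2. The theorems are stated in Section 3, applied in Section 4 and proved in Sections 5–7. Section 8 examines the assumptions and Section 9 concludes.

## 2 Notation

We write $|\cdot|$ for the Euclidean or Hermitian norm, $|x|_A^2=x^*Ax$, and $D$ for the derivative. The leading $j\times j$ block of a matrix $A$ is $A^{[j]}$. The open polydisc of radius $s$ in $\mathbb C^d$ is $\mathbb D(s)$. Constants $C,c>0$ may change from line to line, but never depend on the policy or on time.

**Sources.** Let $\Theta\subset\mathbb R^d$ be a closed cube. At time $t$ a *policy* chooses a context $(c_t,\zeta_t)\in\mathbb R\times[-1,1]^{d'}$. A policy is any rule, possibly randomised, that sees the past but not $\theta$. The observation $y_t$ then has density
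$$
\exp\big(f_t(\theta)^\top T(y)-\psi(f_t(\theta))\big),\qquad f_t(\theta):=c_t\,g(\theta,\zeta_t)\in\mathbb R^q,
$$
with respect to a fixed measure. The product of the first $n$ densities is $p^n_\theta$, and $P_\theta$ is the law of the whole history. The $\sigma$-algebra $\mathcal F_n$ is generated by the first $n$ observations and the first $n+1$ contexts. The accumulated information is
$$
J_n=J_n(\theta):=\sum_{t\le n}Df_t(\theta)^\top\nabla^2\psi(f_t(\theta))\,Df_t(\theta),\qquad \Lambda_n:=2+\ln\det(I+J_n).
$$

**Bayes.** For a prior density $w$ let $m^n=\int w(\theta)p^n_\theta\,d\theta$ and $M=\int w(\theta)P_\theta\,d\theta$. The redundancy is $R_n:=\ln(p^n_\theta/m^n)$, and $D_n:=\mathbb E_\theta R_n$ is the relative entropy. The posterior density is $\pi_n$, and its marginal on the coordinates in $S$ is $\pi_n^S$. We use $\mathbb P$ and $\mathbb E$ for the joint law of $\theta\sim w$ and the history. An event of $\mathbb P$-probability one has $P_\theta$-probability one for almost every $\theta$.

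## 3 Main Theorems

We make three assumptions.

- **(a)** $g$ is real analytic on a neighbourhood of $\Theta\times[-1,1]^{d'}$.
- **(b)** There are $\kappa\ge1$ and a convex set $H$ with $\kappa^{-1}I\preceq\nabla^2\psi\preceq\kappa I$ on $H$. For all $\theta\in\Theta$ and all contexts used, $H$ contains the ball of radius $1/\kappa$ about $f_t(\theta)$.
- **(c)** $w$ is bounded away from zero and infinity on $\Theta$.

Condition (b) concerns only the noise. For Gaussian noise of known variance it holds with no restriction on $c_t$. For a finite alphabet it holds when all conditional probabilities are bounded away from zero.

**Theorem 1.** *Assume (a–c). There is a constant $C$, depending only on $g$, $\Theta$, $\kappa$ and the bounds on $w$, with the following property. For every policy there is a random variable $X\ge0$ with $\mathbb P(X>x)\le Ce^{-x/C}$ such that, $\mathbb P$-almost surely and for all $n$,*
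$$
\Big|R_n-\frac12\ln\det(I+J_n)\Big|\le C\ln\Lambda_n+X. \tag{1}
$$
*Moreover, for every non-empty $S\subseteq\{1,\dots,d\}$,*
$$
\Big|\ln\pi_n^S(\theta_S)+\frac12\ln\det\big[(I+J_n)^{-1}\big]_{SS}\Big|\le C\ln\Lambda_n+X. \tag{2}
$$

In linear Gaussian regression with a Gaussian prior, the error in (1) has bounded expectation under $\mathbb P$. One might hope for the same in general, but this already fails for a quadratic model.

**Theorem 2.** *Let $w$ be uniform on $[-1,1]^2$, let the noise be standard Gaussian, and let $g(\theta,\zeta)=\zeta_1\theta_1+\zeta_2\theta_2+\zeta_3|\theta|^2$. For each large $K$ there is a policy such that, at time $n=3K$,*
$$
\mathbb E\Lambda_n\le CK\ln K\qquad\text{and}\qquad \mathbb E\Big[R_n-\frac12\ln\det(I+J_n)\Big]\ge\Big(\frac12-o(1)\Big)\ln K .
$$

The reason is geometric. A measurement of $|\theta-u|^2$ has Fisher information only in the radial direction. If the measured value is small, however, it confines $\theta$ to a small disc, and so localises both directions. A policy can try many centres $u$ and stop when this happens. Theorem 1 says that no strategy gains more than a constant multiple of what this one gains.

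The strategy needs a supply of new contexts. With a fixed finite set, the classical constant returns.

**Theorem 3.** *Assume (a–c), that $w$ is continuous, and that the contexts take finitely many values. Suppose that $\mathbb P$-almost surely no $\theta'\ne\theta$ has the same natural parameter as $\theta$ in every context used infinitely often. Then under $\mathbb P$,*
$$
R_n-\ln\frac1{w(\theta)}-\frac12\ln\det\frac{J_n}{2\pi}\ \longrightarrow\ -\frac12\chi^2_d\qquad\text{in distribution.}
$$
*Almost surely the posterior is asymptotically normal in total variation in one of finitely many local analytic coordinate systems. The system used at time $n$ is determined by the order of the context counts.*

Nothing is assumed about the relative sizes of the counts. The change of coordinates matters when the counts are very unequal, because the posterior may then concentrate along a curved set.

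## 4 Applications

**Compression and prediction.** Let $q^n$ be the density assigned to the observations by any sequential predictor. Then $q^n/m^n$ is a non-negative supermartingale under $\mathbb P$, an observation due to Dawid [Daw84]. Hence $\ln(p^n_\theta/q^n)\ge R_n-X'$ for all $n$, where $\mathbb P(X'>x)\le e^{-x}$. So the lower bound in (1) holds for every predictor, with $X+X'$ in place of $X$.

For almost every $\theta$ we have $\mathbb E_\theta X<\infty$. Whenever $\mathbb E_\theta\Lambda_n$ is finite, Jensen's inequality gives
$$
\Big|D_n-\frac12\mathbb E_\theta\ln\det(I+J_n)\Big|\le C\ln\mathbb E_\theta\Lambda_n+\mathbb E_\theta X .
$$
The bound in [LH14] uses the mean information $\mathbb E_\theta J_n$ inside the determinant. This can overstate the leading term. For example, if the policy tosses a fair coin to decide whether to collect any data, the leading term is halved.

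**Bounded redundancy.** By (1), almost surely $R_n$ is bounded if and only if $J_n$ is bounded. Otherwise the ratio of $R_n$ to $\frac12\ln\det(I+J_n)$ tends to one. Now $P_\theta\ll M$ exactly when $R_n$ is $P_\theta$-almost surely bounded. So for almost every $\theta$,
$$
P_\theta\ll M\quad\Longleftrightarrow\quad P_\theta\big(\sup\nolimits_n\operatorname{tr}J_n<\infty\big)=1 .
$$
This is the case in which a continuous class behaves like a countable one and opinions merge in the sense of [BD62].

**Estimation.** The van Trees inequality [GL95] bounds estimation error using the expected information, which may be dominated by rare histories. Equation (2) gives a bound using the information actually collected.

**Corollary 4.** *Assume (a–c). Let $\tau$ be a finite stopping time, let $\hat\theta_i$ be any $\mathcal F_\tau$-measurable estimator, and put $v=[(I+J_\tau)^{-1}]_{ii}$. Then for all $s\in(0,1)$,*
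$$
\mathbb P\big(|\hat\theta_i-\theta_i|\le s\sqrt v\,\Lambda_\tau^{-C}\big)\le Cs^{1/C}.
$$

*Proof.* Let $C_1$ be the constant in (2), and use the exponent $C_1+2$. Split according to $2^k\le\Lambda_\tau<2^{k+1}$ and $2^l\le v^{-1/2}<2^{l+1}$. Since $1\le1/v\le\det(I+J_\tau)$, there are at most $C2^k$ values of $l$ for each $k$.

On $\{X\le x\}$, the event puts $\theta_i$ in an $\mathcal F_\tau$-measurable set of length at most $2s\,2^{-l-k(C_1+2)}$, on which the marginal posterior density is at most $Ce^x2^{kC_1+l}$. These probabilities sum to at most $Cse^x$. Choose $e^x=s^{-1/2}$. ∎

**Markov models and reinforcement learning.** Consider a finite Markov decision process whose transition probabilities are positive analytic functions of $\theta$. The context is the state-action pair and $f_t$ is the vector of log odds of the next state. Polynomial interpolation in $\zeta$ gives (a). Thus Theorem 1 holds for every agent, and Theorem 3 holds for a continuous prior whenever the pairs visited infinitely often identify $\theta$.

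**Discriminative learning.** Theorem 1 covers regression and classification networks with analytic activations, Gaussian or softmax outputs, and inputs chosen adaptively from a cube. The parameterisation may be redundant. It also covers $y_t=x_t^\top F(\theta)+\text{Gaussian noise}$ with $F$ analytic and $x_t$ unbounded, which includes explosive autoregressions.

## 5 Proof of Theorem 1

**Reductions.** Let $R_n^j$ be the redundancy of the mixture over the first $j$ coordinates, with the others fixed at their true values. It suffices to prove, for each $j$ and each ordering of the coordinates, that
$$
\Big|R_n^j-\frac12\ln\det(I+J_n)^{[j]}\Big|\le C\ln\Lambda_n+X. \tag{3}
$$
Indeed $R_n=R_n^d$. For $S=\{j+1,\dots,d\}$ we have $\ln\pi^S_n(\theta_S)=R_n^d-R_n^j+O(1)$, and the determinant in (2) equals $\det(I+J_n)^{[j]}/\det(I+J_n)$.

By (c) we may take $w$ uniform. We may also divide $\Theta$ into a fixed number of small cubes and reveal the one containing $\theta$. The ratio of the old mixture to the new one is bounded below. Conditionally on what is revealed it is a non-negative martingale, so its supremum can be absorbed into $X$ by Ville's inequality.

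After rescaling we may therefore assume that $\Theta=[-1,1]^d$ and that $g$ is analytic near $\overline{\mathbb D(5)}\times[-1,1]^{d'}$. Put $U=\mathbb D(2)$. A *slice* is a subset of $U$ obtained by fixing the last few coordinates. A function is *basic* if it is a real multiple of a coordinate $z_i$ or of a component of $g(\cdot,\zeta)$.

Let $o_{t,i}=\sup_{\mathbb D(4)}|f_{t,i}-f_{t,i}(0)|$, and for $z,z'\in U$ define
$$
W_n=\sum_{t\le n}\sum_i o_{t,i}^2,\qquad \delta_n(z,z')^2=|z-z'|^2+\sum_{t\le n}|f_t(z)-f_t(z')|^2 .
$$
Extend $W_t$ and $\delta_t^2$ to real $t$ by linear interpolation. Fix a large integer $K$ and put $L=K^{2d+2}$. We will show that with probability at least $1-CK^{-2}$, for all $j$ and all $n$ with $W_n\le e^K$,
$$
\Big|R_n^j-\frac12\ln\det(I+J_n)^{[j]}\Big|\le C\ln K\qquad\text{and}\qquad \ln W_n\le C\Lambda_n+C\ln K. \tag{4}
$$

This implies (3). Let $K_0$ be the least large power of two such that (4) holds for every power of two $K\ge K_0$. Then $\mathbb P(K_0>x)\le Cx^{-2}$. Given $n$, take the least such $K$ with $W_n\le e^K$. Either $K=K_0$, or $K/2<\ln W_n$ and the second inequality gives $K\le C\Lambda_n$. So (3) holds with $X=C\ln K_0$.

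**The likelihood.** Call $\theta$ *calm at time $n$* if it has distance at least $K^{-2}$ from $\partial\Theta$ and, for all $\theta'\in\Theta$,
$$
\delta_n(\theta,\theta')\le1/K\ \Rightarrow\ \big|\ln(p^n_{\theta'}/p^n_\theta)\big|\le C_0,\qquad\quad
\delta_n(\theta,\theta')\ge C_0K\ \Rightarrow\ p^n_{\theta'}<p^n_\theta .
$$

**Lemma 5.** *For a suitable constant $C_0$, with probability at least $1-CK^{-2}$ the true parameter is calm at all times $n$ with $W_n\le e^K$.*

*Proof.* Fix $\theta$ and stop just before $W_n$ exceeds $e^K$, which is a predictable event. Put
$$
\Delta_t=f_t(\theta')-f_t(\theta),\qquad S_n(\theta')=\sum_{t\le n}\Delta_t^\top\big(T(y_t)-\nabla\psi(f_t(\theta))\big).
$$
By (b), $S_n(\theta')-\ln(p^n_{\theta'}/p^n_\theta)$ lies between $\frac1{2\kappa}\sum|\Delta_t|^2$ and $\frac\kappa2\sum|\Delta_t|^2$.

For $\alpha\neq0$, the Taylor coefficient of $S_n$ of index $\alpha$ is a martingale with second moment at most $\kappa e^K16^{-|\alpha|}$. By Doob's inequality, all the $S_n$ are $e^{2K}$-Lipschitz on $\Theta$ except with probability $Ce^{-K}$.

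Take $\theta'$ in a grid of mesh $e^{-3K}$, a dyadic $s\in[e^{-K},e^K]$, and $\lambda=\pm1/(\kappa s)$. By (b), the process $\exp(\lambda S_n-\frac\kappa2\lambda^2\sum|\Delta_t|^2)$, stopped before $\delta_n(\theta,\theta')$ exceeds $s$, is a supermartingale. Ville's inequality, a union bound and the Lipschitz estimate give
$$
|S_n(\theta')|\le CK\big(\delta_n(\theta,\theta')+e^{-K}\big)\qquad\text{for all }n\text{ and }\theta'\in\Theta,
$$
except with probability $Ce^{-K}$. Both implications follow. The boundary condition fails with probability at most $CK^{-2}$. ∎

**Stages.** The next lemma replaces the history by a short sequence of maps, each with few coordinates. Dividing time by determinant doubling is borrowed from [APS11].

**Lemma 6.** *There are real times $0=t_0<t_1<\cdots$, fewer than $L$ in number and with $W_{t_k}\le e^K$, and maps $\Phi_k:U\to\mathbb C^L$ with the following properties. The coordinates of $\Phi_k$ are basic and begin with $z_1,\dots,z_d$, and $\Phi_0(z)=(z,0)$. Writing $\Delta\Phi_k=\Phi_k(z)-\Phi_k(z')$:*

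1. $(1-1/L)|\Delta\Phi_k|\le|\Delta\Phi_{k+1}|\le2|\Delta\Phi_k|$.
2. *If $W_t\le e^K$ and $t_k$ is the last of the times not after $t$, then $\frac12\delta_t\le|\Delta\Phi_k|\le2\delta_t$.*
3. *$\tau_k:=\max\{\lceil t_k\rceil-1,0\}$ is a stopping time, infinite if there is no stage $k$, and $\Phi_k$ is $\mathcal F_{\tau_k}$-measurable.*

*Proof.* Let $N=10K$, and let $\mu(z)$ be the vector of non-constant monomials of degree at most $N$. It has at most $CK^d$ entries and is $C3^N$-Lipschitz on $U$. Let $\phi_{t,i}$ be the corresponding vector of Taylor coefficients of $f_{t,i}$. The Taylor remainder is $Co_{t,i}(3/4)^N$-Lipschitz on $U$.

With $\Pi$ the projection onto the linear monomials, define
$$
A_n=16^{-N}I+\Pi+\sum_{t\le n}\sum_i\phi_{t,i}\phi_{t,i}^\top ,
$$
and interpolate linearly. While $W_t\le e^K$, the two Lipschitz bounds give
$$
|\mu(z)-\mu(z')|_{A_t}=\big(1+O(e^{-K})\big)\,\delta_t(z,z'). \tag{5}
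$$

Let $t_k$ be the first time that $\det A_t=2^k\det A_0$, provided $W_t\le e^K$ then. The eigenvalues of $A_t$ lie in $[16^{-N},Ce^K]$, so there are at most $CK^{d+1}$ stages. From $t_k$ until the next stage, $A_{t_k}\preceq A_t\preceq2A_{t_k}$.

By Carathéodory's theorem, the sum of the pairs $(\phi\phi^\top,o^2)$ up to time $t_k$ is a combination of at most $CK^{2d}$ of those pairs, with weights $\omega\ge0$. Let $\Phi_k$ consist of $z$, the corresponding functions $\sqrt\omega f_{t,i}$, and zeros. The sum of the $o^2$ is preserved, so (5) holds at time $t_k$ with $|\Delta\Phi_k|$ in place of $\delta_{t_k}$. This proves 1 and 2. Part 3 holds because $A_t$ and $W_t$ are $\mathcal F_n$-measurable for $t\le n+1$. ∎

The same comparisons hold for derivatives. Put $\Gamma_k=D\Phi_k^\top D\Phi_k$. In the situation of part 2, with $t=n$, we have $c\,\Gamma_k\preceq I+J_n\preceq C\,\Gamma_k$.

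**The lower bound.** Fix $j$ and $k$, and condition on the history at the stopping time $\nu=\lceil t_k\rceil$ and on $\theta_{j+1},\dots,\theta_d$. Let $B$ be the set of points in the slice that are calm at time $\nu$. Two calm points are within $\delta_\nu$-distance $C_0K$, since otherwise each would have greater likelihood than the other. So $\Phi_k(B)$ has diameter at most $CK$.

Let $G$ range over the $j$-tuples of coordinates of $\Phi_k$. The Cauchy–Binet formula, the area formula and Lemma 9(ii) in the Appendix give
$$
\int_B\sqrt{\det\Gamma_k^{[j]}}\ \le\ \sum_G\int_B|\det DG|\ \le\ L^{C_1}.
$$
The conditional posterior density at $\theta$ is $2^{-j}\exp(R^j_\nu)$. The probability that $\theta\in B$ and that this density is below $L^{-C_1-2}(\det\Gamma_k^{[j]})^{1/2}$ is therefore at most $L^{-2}$.

Also $\exp(-R_n^j)$ is a non-negative $P_\theta$-martingale. Hence $R_n^j\ge R^j_\nu-2\ln L$ for all $n\ge\nu$, except with probability $L^{-2}$. A union bound over $j$ and $k$, together with Lemma 5, proves the lower bound on $R_n^j$ in (4).

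**Charts.** For the upper bound we add one dimension at a time. Fix $0\le j<d$ and work in the slice through $\theta$ with free coordinates $(\xi,a)\in\mathbb C^j\times\mathbb C$. Define
$$
\|v\|_k=|D_\xi\Phi_k(\theta)v|,\qquad e_k=\min_{x}|D\Phi_k(\theta)(x,1)|^2=\frac{\det\Gamma_k^{[j+1]}(\theta)}{\det\Gamma_k^{[j]}(\theta)} .
$$
Then $1\le e_k\le Ce^K$. By Lemma 6, $\sqrt{e_k}\le4\sqrt{e_{k'}}$ whenever $k\le k'$.

Let $G_k$ be the $j$-tuple of coordinates of $\Phi_k$ that maximises $|\det D_\xi G_k(\theta)|$. By Cramer's rule,
$$
|D_\xi G_k(\theta)v|\le\|v\|_k\le L\,|D_\xi G_k(\theta)v|. \tag{6}
$$
Put $\hat G_k(z)=D_\xi G_k(\theta)^{-1}(G_k(z)-G_k(\theta))$. This is obtained by applying a linear map to $\Phi_k(z)-\Phi_k(\theta)$. The linear map sends $D_\xi\Phi_k(\theta)v$ to $v$, and has norm at most $L$ from $|\cdot|$ to $\|\cdot\|_k$.

A *$k$-chart* is a holomorphic map $\sigma(v,y)$ into the slice such that
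$$
\sigma(0,0)=\theta,\qquad \hat G_k(\sigma(v,y))=v,\qquad a(\sigma(v,y))=\theta_{j+1}+y .
$$
Up to an affine change of variables it is a right inverse of $\Xi=(G_k,a)$. Two right inverses on a connected domain that agree at one point agree everywhere. So on the domains used below a chart is unique, and it is real at real points.

The *drift* of a chart is $\dot\sigma=\partial_y(\Phi_k\circ\sigma)$. Let $(x,1)$ attain the minimum defining $e_k$. The vector $\partial_y\sigma(0)$ also has last coordinate one, and it is annihilated by $DG_k(\theta)$. By (6) the two vectors differ by at most $L\sqrt{e_k}$ in $\|\cdot\|_k$, so
$$
|\dot\sigma(0)|\le2L\sqrt{e_k}. \tag{7}
$$

Given $r,\ell\in(0,1]$, let $r_k=(1-4/L)^kr$ and $\ell_k=(1-4/L)^k\ell$. There are fewer than $L$ stages, so $r_k\ge e^{-5}r$ and $\ell_k\ge e^{-5}\ell$. Define
$$
\Omega_k=\{\|v\|_k<r_k,\ |y|<\ell_k\},\qquad \Omega_k'=\{\|v\|_k<(1-3/L)r_{k-1},\ |y|<\ell_{k-1}\}.
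$$
Then $\Omega_k\subseteq(1-1/L)\Omega_k'$.

Say that $\theta$ is *exceptional for $(j,k,r,\ell)$* if there is a $k$-chart on $\Omega_k'$, with image of $\Phi_k$-diameter at most $1/L$, such that
$$
\sup_{\Omega_k}|\dot\sigma|>L^{C_2}|\dot\sigma(0)| .
$$
The next lemma is where adaptivity is controlled. It uses the fact that the policy commits to $\Phi_k$ while the posterior is still flat on such a chart.

**Lemma 7.** *There is a constant $C_2$, independent of $r$ and $\ell$, such that the following event has probability at most $L^{-4}$: stage $k\ge1$ exists, $\theta$ is calm at time $\tau_k$, and $\theta$ is exceptional for $(j,k,r,\ell)$.*

*Proof.* Condition on $\mathcal F_{\tau_k}$ and on the coordinates fixed in the slice. Fix one of the at most $L^d$ possible tuples $G$, and let $\Xi=(G,a)$. Partition $\mathbb R^j\times\mathbb R$ into half-open boxes $Q$ with half-sides $r/L^2$ in the first $j$ directions and $\ell/L^2$ in the last. Let $Q^{(s)}$ be the polydisc with the same centre as $Q$ and radii $s$ times these half-sides.

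A *cell* is a set $\sigma(Q)$, where $\sigma$ is a holomorphic right inverse of $\Xi$ on $Q^{(5)}$ that is real at real points and has image of $\Phi_k$-diameter at most $1/L$. By uniqueness of right inverses, distinct cells are disjoint.

Suppose $\theta$ is exceptional and $G_k=G$, and let $Q$ be the box containing $\Xi(\theta)$. In the coordinates given by $\Xi$, (6) shows that
$$
L^{-2}\Omega_k'\subseteq Q^{(2)}\subseteq Q^{(5)}\subseteq\Omega_k' .
$$
So $\theta$ lies in a cell. Lemmas 9(iii) and 10(i), applied to each component of the drift, give $\sup_{\Omega_k}|\dot\sigma|\le L^C\sup_{Q^{(4)}}|\dot\sigma|$. Hence
$$
|\dot\sigma(\Xi(\theta))|<L^{C-C_2}\sup_{Q^{(4)}}|\dot\sigma| .
$$

Apply Lemma 10(ii) to the component of $\dot\sigma$ with the largest supremum. It shows that the displayed inequality holds on at most a fraction $CL^{c(C-C_2)}$ of $Q$. The same lemma applied to $\det D\sigma$ gives
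$$
\operatorname{vol}\sigma(Q)\ge c\,\operatorname{vol}(Q)\sup_{Q^{(4)}}|\det D\sigma|. \tag{8}
$$
So exceptional points with $G_k=G$ occupy at most a fraction $CL^{c(C-C_2)}$ of the volume of any cell.

A cell has $\delta_{\tau_k}$-diameter at most $2/L$. If it contains a calm point, it lies inside $\Theta$ and the posterior density on it is constant up to a factor $e^{2C_0}$. Sum over these cells and over $G$, and choose $C_2$ large. ∎

We now define deterministic radii. Start with $\rho(0)=1$, and put
$$
\rho'(j)=\frac{\rho(j)^2}{16L},\qquad r(j)=\frac{\rho'(j)^2}{8L^3},\qquad \epsilon(j)=\frac{r(j)}{4L^3},\qquad \rho(j+1)=\epsilon(j)L^{-C_2-3}.
$$
All of them are at least $L^{-C}$. By Lemmas 5 and 7, with probability at least $1-CK^{-2}$ the true parameter is not exceptional for any $(j,k,r(j),\ell)$ with dyadic $\ell\in[e^{-K},1]$. The rest of the argument is deterministic.

**Lemma 8.** *On this event, for each $j<d$ and each stage $k$ there is a $k$-chart on $\Omega_k$ with $r=r(j)$ and $\ell\ge L^{-C}/\sqrt{e_k}$, whose image has $\Phi_k$-diameter at most $1/L$.*

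*Proof.* We use induction on $j$, with the following hypothesis.

> (H$_j$) For every stage $k$ there is a holomorphic map $\chi$ from $\{v\in\mathbb C^j:\|v\|_k<\rho(j)\}$ into the $j$-dimensional slice through $\theta$, with $\chi(0)=\theta$, $D\chi(0)=I$ and $|\Phi_k\circ\chi-\Phi_k(\theta)|\le1$.

The hypothesis is trivial for $j=0$, in which case the variable $v$ is absent below. Assume (H$_j$), and drop the argument $j$ from the radii. We use two standard facts.

- *Schwarz's lemma.* If $h$ is holomorphic on a ball of radius $\rho$, with $h(0)=0$ and $|h|\le b$, then $|h(v)-Dh(0)v|\le2b\|v\|^2/\rho^2$.
- *Rouché's theorem* [Llo79]. Let $\Psi$ be holomorphic near a closed ball in $\mathbb C^j$ and let $v'$ be interior to the ball. If $\|\Psi(v)-v\|<\|v-v'\|$ on the boundary, then $\Psi(v)=v'$ has exactly one solution inside, and it is simple. The solution thus depends holomorphically on $v'$ and on any holomorphic parameters of $\Psi$.

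*Step 1: the central fibre.* Schwarz's lemma gives $\|\hat G_k(\chi(v))-v\|_k\le2L\|v\|_k^2/\rho^2$. Apply Rouché's theorem on the ball of radius $2\rho'$. We obtain a holomorphic map $s_k$ from $\{\|v\|_k<\rho'\}$ into the $j$-dimensional slice, with
$$
\hat G_k(s_k(v))=v,\qquad s_k(0)=\theta,\qquad Ds_k(0)=I,\qquad |\Phi_k\circ s_k-\Phi_k(\theta)|\le1 .
$$
By uniqueness, every $k$-chart on $\Omega_k$ satisfies $\sigma(v,0)=s_k(v)$.

*Step 2: induction on the stage.* Fix a target stage $k^*$. Choose a dyadic $\ell$ with
$$
\tfrac12\epsilon L^{-C_2-2}<\ell\sqrt{e_{k^*}}\le\epsilon L^{-C_2-2}.
$$
Then $e^{-K}\le\ell\le\epsilon$. We claim that for each $k\le k^*$ there is a $k$-chart $\sigma_k$ on $\Omega_k$ with
$$
\sup_{\Omega_k}|\dot\sigma_k|\le\epsilon/\ell. \tag{9}
$$
For such a chart, Step 1 and Schwarz's lemma give
$$
|\Phi_k\circ\sigma_k-\Phi_k(\theta)|\le r+2r^2/\rho'^2+\epsilon\le2r. \tag{10}
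$$

For $k=0$ take $\sigma_0(v,y)=\theta+(v,y)$, whose drift has norm one. Suppose $\sigma_k$ has been constructed and $k<k^*$. By Lemma 6 and (9), changing $y$ from zero moves $\Phi_{k+1}\circ\sigma_k$ by at most $2\epsilon$. Applying Schwarz's lemma to $\Phi_{k+1}\circ s_k$ then gives
$$
\big|\Phi_{k+1}(\sigma_k(v,y))-\Phi_{k+1}(\theta)-D_\xi\Phi_{k+1}(\theta)v\big|\le4r^2/\rho'^2+2\epsilon=r/L^3 .
$$
Therefore $\Psi_y(v):=\hat G_{k+1}(\sigma_k(v,y))$ satisfies $\|\Psi_y(v)-v\|_{k+1}\le r/L^2$.

By Lemma 6, the closed $\|\cdot\|_{k+1}$-ball of radius $(1-2/L)r_k$ lies inside $\{\|v\|_k<r_k\}$. Since $r/L^2<r_k/L$, Rouché's theorem applies on this ball whenever $\|v'\|_{k+1}<(1-3/L)r_k$. Let $v(v',y)$ be the solution of $\Psi_y(v)=v'$. Then
$$
\sigma_{k+1}(v',y):=\sigma_k(v(v',y),y)
$$
is a $(k+1)$-chart on $\Omega'_{k+1}$. By (10), its image has $\Phi_{k+1}$-diameter at most $8r\le1/L$.

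Since $\theta$ is not exceptional, (7) gives
$$
\sup_{\Omega_{k+1}}|\dot\sigma_{k+1}|\le2L^{C_2+1}\sqrt{e_{k+1}}\le8L^{C_2+1}\sqrt{e_{k^*}}\le\epsilon/\ell .
$$
This proves the claim, and $\sigma_{k^*}$ is the required chart. Note that (9) is derived afresh at each stage from the information at $\theta$. The factor $L^{C_2}$ is therefore not compounded.

*Step 3: the next dimension.* Write $k=k^*$, and let $\chi=\sigma_k\circ D\sigma_k(0)^{-1}$. The linear map $D\sigma_k(0)^{-1}$ sends $(x,y)$ to $(D\hat G_k(\theta)(x,y),y)$. If $b=|D\Phi_k(\theta)(x,y)|$, then
$$
\|D\hat G_k(\theta)(x,y)\|_k\le Lb\qquad\text{and}\qquad |y|\le b/\sqrt{e_k}.
$$
So $\chi$ is defined for $b<\min\{r_k/L,\ \ell_k\sqrt{e_k}\}$, and this radius is at least $\rho(j+1)$. Together with (10) this proves (H$_{j+1}$). ∎

**The upper bound.** Let $W_n\le e^K$ and let $k$ be the last stage with $t_k\le n$. Take the chart of Lemma 8, and let $\sigma(Q)$ be its cell containing $\theta$, as in the proof of Lemma 7. In the coordinates given by $\Xi$,
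$$
|\det D\sigma(\Xi(\theta))|=|\det D_\xi G_k(\theta)|^{-1}\ge\big(\det\Gamma_k^{[j]}\big)^{-1/2},\qquad \operatorname{vol}(Q)\ge L^{-C}e_k^{-1/2}.
$$
By (8),
$$
\operatorname{vol}\sigma(Q)\ge L^{-C}\big(\det(I+J_n)^{[j+1]}\big)^{-1/2}. \tag{11}
$$
The cell has $\delta_n$-diameter at most $2/L$ and $\theta$ is calm. So the cell lies in $\Theta$, and $p^n_{\theta'}\ge e^{-C_0}p^n_\theta$ on it. Restricting the mixture to the cell, as in [CB90, LH14], gives the upper bound on $R_n^{j+1}$ in (4).

It remains to bound $W_n$, which we may assume is positive. Give the pair $(t,i)$ weight $o_{t,i}^2/W_n$. If $\delta_n(\theta,\theta')\le1$, then by Markov's inequality pairs of total weight at least $1/2$ satisfy
$$
|f_{t,i}(\theta')-f_{t,i}(\theta)|\le o_{t,i}\sqrt{2/W_n}.
$$
For each pair, Lemmas 9(i) and 10(ii) bound the volume of such $\theta'$ by $CW_n^{-c}$. By Fubini's theorem, $\{\theta'\in\Theta:\delta_n(\theta,\theta')\le1\}$ has volume at most $CW_n^{-c}$. Comparing this with (11) for $j+1=d$ proves the second inequality in (4), and with it the theorem. ∎

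## 6 Proof of Theorem 2

Put $\lambda=\ln K$, $\alpha=\sqrt{\lambda/K}$ and $s_k=K^{-2k}$. The policy runs at most $K$ rounds of three observations each. Round $k$ proceeds as follows.

1. Observe $\theta_1/s_k$ and $\theta_2/s_k$ with noise. This gives $u_k=\theta+s_kZ_k$, with $Z_k$ standard normal in $\mathbb R^2$.
2. Observe $\lambda(\alpha s_k)^{-2}(|\theta|^2-2u_k^\top\theta)$ with noise. This gives an estimate of $|\theta-u_k|^2$ with standard deviation $(\alpha s_k)^2/\lambda$.
3. If the estimate is at most $2(\alpha s_k)^2$, stop and use $c_t=0$ from then on.

We have $\mathbb E\operatorname{tr}J_n\le K^{CK}$, so $\mathbb E\Lambda_n\le CK\ln K$.

With probability tending to one, all $3K$ noise variables are at most $\lambda$ in absolute value. The probability that $|Z_k|>\alpha$ for every $k\le K$ is $e^{-\lambda/2}$. So with probability tending to one the policy stops in some round $k$, and then $|\theta-u_k|\le\sqrt3\,\alpha s_k$. Work on this event.

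The third observation of round $i$ contributes a rank-one matrix to $J_n$, of norm $4\lambda^2(\alpha s_i)^{-4}|\theta-u_i|^2$. For $i<k$ this is at most $8\lambda^2K^2s_i^{-2}$, and these terms sum to at most $s_k^{-2}$. For $i=k$ it is at most $12\lambda^2\alpha^{-2}s_k^{-2}$. The linear observations contribute at most $2s_k^{-2}I$. Therefore
$$
\tfrac12\ln\det(I+J_n)\le\ln\big(C\lambda\,\alpha^{-1}s_k^{-2}\big).
$$

On the other hand, $\theta$ lies in a disc of area $3\pi\alpha^2s_k^2$ determined by the data. The probability that it lies in this disc and $\pi_n(\theta)<(\lambda\alpha^2s_k^2)^{-1}$ is at most $3\pi/\lambda$. Since $R_n=\ln(4\pi_n(\theta))$, with probability tending to one
$$
R_n-\tfrac12\ln\det(I+J_n)\ge\ln\frac1\alpha-2\ln\lambda-C=\Big(\frac12-o(1)\Big)\ln K .
$$
By Theorem 1 the left side has $L^2$ norm $O(\ln K)$. The complementary event therefore contributes $o(\ln K)$ to its expectation. ∎

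## 7 Proof of Theorem 3

The strong law of large numbers recovers the natural parameter in each context used infinitely often. So $\theta$ is almost surely a function of the history, and by martingale convergence the posterior concentrates at $\theta$.

By analyticity, almost every $\theta$ is an interior point at which, for every set of contexts, the derivative of the corresponding natural parameters has its maximal rank. Fix such a $\theta$ and a typical history. For the contexts used infinitely often this rank is $d$, since otherwise the constant rank theorem would contradict identifiability. The other contexts eventually contribute a fixed positive continuous factor to the likelihood, and a bounded matrix to $J_n$.

Order the contexts used infinitely often by their counts, $N_1\ge N_2\ge\cdots$. There are finitely many orderings, so we may restrict to the times at which a given one occurs. Let $\eta_i(\theta)$ be the natural parameter in the $i$th context. Choose a block $x^{(i)}$ of components of $\eta_i$, possibly empty, whose gradients extend those of the earlier blocks to a basis of the span of the gradients of $\eta_1,\dots,\eta_i$.

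Then $x=(x^{(1)},x^{(2)},\dots)$ is a coordinate system near $\theta$. By the constant rank theorem, $\eta_i$ depends only on the first $i$ blocks. Write $x_0$ for the coordinates of $\theta$, $I_i(x)$ for the Fisher information of context $i$, and $\Pi_i$ for the projection onto block $i$. Since $x^{(i)}$ consists of components of $\eta_i$, we have $I_i(x_0)\succeq c\Pi_i$. For every $i$ it follows that
$$
\tilde J_n:=\sum_lN_lI_l(x_0)\ \succeq\ cN_i(\Pi_1+\dots+\Pi_i). \tag{12}
$$
In this proof $c$ may depend on $\theta$.

Let $\ell_n$ be the log likelihood from these contexts. Its negative Hessian is $\sum_iN_iH_{i,n}(x)$, where $H_{i,n}$ is supported on the first $i$ blocks. By the strong law, $H_{i,n}(x)\to I_i(x_0)$ as $(x,n)\to(x_0,\infty)$. By (12), for each $\varepsilon>0$ there is a box about $x_0$ on which, for large $n$,
$$
(1-\varepsilon)\tilde J_n\preceq-\nabla^2\ell_n(x)\preceq(1+\varepsilon)\tilde J_n .
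$$
The same bounds hold for the information $J_n(x)$ in these coordinates.

Let $\hat x_n$ maximise $\ell_n$ on the box for $\varepsilon=1/2$. Under the density proportional to $e^{\ell_n}$ on this box, integration by parts along rays from $\hat x_n$ bounds the mean of $|x-\hat x_n|^2$ by $2d/\lambda_{\min}(\tilde J_n)$, which tends to zero. The posterior on the box is comparable to this density and concentrates at $x_0$. Hence $\hat x_n\to x_0$, and $\hat x_n$ is eventually an interior maximum.

Laplace's method now shows that the posterior is within $o(1)$ of $\mathcal N(\hat x_n,\tilde J_n^{-1})$ in total variation. It also shows that, for a posterior sample $x'$,
$$
\ln\pi_n(x')-\frac12\ln\det\frac{J_n(x')}{2\pi}=-\frac12|x'-\hat x_n|^2_{\tilde J_n}+o_P(1).
$$
The left side is invariant under changes of coordinates, and the right side converges in law to $-\frac12\chi_d^2$.

Under $\mathbb P$, a posterior sample and the true parameter have the same joint law with the first $n$ observations and contexts. This averaging device is familiar from [Woo86]. Substituting $\ln\pi_n(\theta)=R_n+\ln w(\theta)$ completes the proof. ∎

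## 8 Weakening the Assumptions

**Analyticity.** Condition (a) cannot be replaced by infinite differentiability. Let $w$ be uniform on $[0,1]$ and the noise standard Gaussian. Let $\beta$ be a smooth function with the sign of its argument, equal to $\pm1$ outside $(-1,1)$. Define
$$
g(\theta,\zeta)=e^{-1/\zeta_2^2}\,\beta\big((\theta-\zeta_1)/\zeta_2\big),
$$
with $g=0$ when $\zeta_2=0$. This function is infinitely differentiable.

With $c_t=1$, use each context $\zeta=(i2^{-k},4^{-k}/10)$ infinitely often, for $k\ge1$ and odd $i<2^k$. Outside a set of parameters of measure at most $1/10$ we have $J_n=0$ for all $n$. Yet the signs of the mean observations determine $\theta$. Thus $P_\theta\perp M$ and $R_n\to\infty$.

**The null set.** Some parameters must be excluded even for i.i.d. data. If $y_t\sim\mathcal N(\theta^2,1)$ and $\theta=0$, then $J_n=0$ while $R_n\sim\frac14\ln n$. This is the phenomenon studied in [Wat09].

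**The prior.** Let $w$ be any density on $\Theta$. The ratio of its mixture to the uniform mixture converges $\mathbb P$-almost surely to a positive finite limit. So (1) holds without (c), with an almost surely finite $X$ in place of the tail bound.

## 9 Conclusion

For analytic sources satisfying (a–c), the information collected along the observed sequence determines the redundancy at almost every parameter, whatever the dependence. The remainder is logarithmic in the leading term, and this order is attained. With finitely many contexts that identify the parameter and a continuous prior, the constant term is also determined in distribution.

The constants come from a finiteness theorem and are not explicit, so their dependence on the dimension remains open. Sources with hidden states are not covered in general, because their conditional laws need not belong to a finite-dimensional analytic family. Finding the correct remainder for such sources is a natural next step.

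## A Technical Results

A holomorphic function on a convex domain is *$p$-valent on lines* if its restriction to each complex line is constant or takes no value more than $p$ times. The passage from valency to growth and sublevel estimates is known [RY97, Bru99], and we include the forms we need. Controlling a long sequence of maps by repeated reparameterisation is an idea from [Yom87].

**Lemma 9.** *There is an integer $p$, depending only on $g$, with the following properties. Let $h$ be basic, and let $\Xi$ map a $j$-dimensional slice of $U$ to $\mathbb C^j$ and have basic components.*

*(i) $h$ is $p$-valent on lines in $\mathbb D(5)$.*

*(ii) Every point has at most $p$ preimages under $\Xi$ at which $D\Xi$ is invertible.*

*(iii) If $\sigma$ is a holomorphic right inverse of $\Xi$ on a convex domain, then $\det D\sigma$ and the first partial derivatives of $h\circ\sigma$ are $p$-valent on lines.*

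*Proof.* We use the uniform finiteness theorem for globally subanalytic sets [DM96]. Consider a family of sets defined by a fixed finite system of equations and inequalities, built from polynomials and from analytic functions restricted to compact cubes. The theorem states that the number of connected components is bounded uniformly in the parameters. In particular, the number of isolated points is bounded. Parts (i) and (ii) follow directly.

Each function in (iii) has the form $\varphi\circ\sigma$, where $\varphi$ is $1/\det D\Xi$ or an entry of $Dh\,(D\Xi)^{-1}$. Suppose it is non-constant on the line $u+\lambda u'$. Then each solution of $\varphi(\sigma(u+\lambda u'))=b$ gives an isolated point of
$$
\{(z,\lambda):\ \det D\Xi(z)\ne0,\ \ \Xi(z)=u+\lambda u',\ \ \varphi(z)=b\},
$$
because $\Xi$ is locally injective there. These sets form a family of the required kind. Its parameters are $u$, $u'$, $b$, the slice, and the parameters of $j+1$ basic functions. ∎

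**Lemma 10.** *Let $h$ be $p$-valent on lines. The following hold with constants depending only on $p$ and the dimension.*

*(i) If the domain $\Omega$ is convex and invariant under multiplication by complex numbers of modulus at most one, then for $s,s'\in(0,1)$,*
$$
\sup_{s\Omega}|h|\le C(1-s)^{-2p}(s')^{-p}\sup_{s'\Omega}|h| .
$$

*(ii) If the domain is $Q^{(5)}$ for a real box $Q$, and $h\not\equiv0$ is real on $Q$, then for $s>0$,*
$$
\operatorname{vol}\Big\{x\in Q:\ |h(x)|\le s\sup_{Q^{(4)}}|h|\Big\}\le Cs^c\operatorname{vol}(Q).
$$

*Proof.* Cartwright's theorem [Hay94, Chapter 2] states that a $p$-valent function $\sum a_i\lambda^i$ on the unit disc is bounded on $|\lambda|\le s$ by $C_p(1-s)^{-2p}\max_{i\le p}|a_i|$. Apply it to $\lambda\mapsto h(\lambda z)$ for $z\in\Omega$, and bound the coefficients by Cauchy's estimate on $|\lambda|=s'$. This proves (i).

For (ii), rescale so that $Q$ is the cube with half-sides one about the origin and $\sup_{Q^{(4)}}|h|=1$. By (i), $\sup_{Q^{(2)}}|h|\ge c$. Such functions form a normal family on $Q^{(4)}$ whose limits are not identically zero. By compactness there is an integer $i_0$ such that, at each point of $Q$, some real directional derivative of $h$ of order $i\le i_0$ has modulus at least $c$. By Cauchy's estimates, its modulus remains at least $c/2$ on a ball of fixed radius.

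If $i=0$, the sublevel set misses this ball for small $s$. If $i\ge1$, we use the elementary fact that a real function with $|h^{(i)}|\ge c/2$ on an interval satisfies $|h|\le s$ on a set of length at most $Cs^{1/i}$. Fubini's theorem and a finite cover of $Q$ complete the proof. ∎
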